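\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\method}{\textsc{RaPTr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Stagewise Learning via Progressive Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training subnetworks of growing size is one way to lower the cost of pretraining. \citet{panigrahi2025} support their method, \method{}, with a theorem stating that a two-layer residual network learns the linear part of a Boolean polynomial first and the quadratic part second. Their proof expands the gradient one coordinate at a time and follows the signs of many trigonometric products. This paper gives a short proof that needs neither step. The first phase shadows a scalar recursion, and the second starts in a ball on which the gradient points away from the solution. We obtain every accuracy guarantee of the theorem, in all dimensions and for all learning rates $\eta\le 1/2$. The printed count of $\Theta(1/\eta)$ steps, however, is false: we show that the second phase needs $\Omega(\eta^{-2})$ steps to reach the stated accuracy, and our proof attains this order. We also give a complete proof, in a few lines, of the same paper's bound on the change in loss at a stage transition.
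\end{abstract}

\section{Introduction}

Pretraining a large language model is expensive, and stagewise methods save compute by running a smaller network for much of the training. Stacking grows a shallow model by copying its layers \citep{gong2019,reddi2023}. Dropping keeps the whole model and skips some of its layers at each step \citep{huang2016,zhang2020}.

\citet{panigrahi2025} argue that a dropping schedule should move from small subnetworks to large ones, and call the resulting method \method{}. Their main result on training dynamics (Lemma 3.1, formally Theorem I.1) shows that on a small sine network this schedule learns a polynomial in order of degree.\footnote{Result numbers refer to the arXiv version of October 2024.} Their proof, the only one we know, is long. It derives a product formula for each coordinate of the gradient in each phase, then studies the sign of each factor along the trajectory. We therefore ask:
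\begin{quote}
\emph{Can the simple-to-complex behavior of \method{} be proved without following the individual weights?}
\end{quote}
It can, by two observations.
\begin{enumerate}
\item[(K1)] When the bias is exact, a subnetwork in the first phase never leaves a line in parameter space, so its training is a scalar recursion.
\item[(K2)] The second phase starts so close to the solution that, throughout the ball of that radius, every pre-activation is within $\pi$ of its target. The distance to the solution is then a potential function.
\end{enumerate}
Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove the stagewise learning theorem from (K1) and (K2), for any accuracy $\varepsilon$ (\S\ref{sec:main}, Theorem~\ref{thm:main}). The only outside result used is Hoeffding's inequality, to see that both layers are sampled often.
\item We show that the step count in the original statement cannot hold, and that our count for the second phase is optimal up to a constant factor (Theorem~\ref{thm:lower}). This lower bound is not needed for the proof of Theorem~\ref{thm:main}.
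\item We prove the other general theorem of \citet{panigrahi2025}, on the loss at a stage transition (\S\ref{sec:stability}). Their argument for it is already short, but covers only one side of a two-sided bound.
\end{itemize}

\section{Progressive Subnetwork Training}\label{sec:setup}

{\bf Notation.} We write $\norm{\cdot}$ for the Euclidean norm. In the Boolean setting, $x$ is uniform on $\{\pm1\}^d$ with $d\ge2$, and $\E$ averages over $x$. Put $s=\sqrt3/2$ and $\chi=x_1x_2$. The label is
\[
f^*(x)=s+s x_1-\chi .
\]
The network and the schedule below are those of \citet{panigrahi2025}.

\begin{definition}[Two-layer sine network]\label{def:net}
The parameters are $p,b_1,b_2\in\R$ and $w_1,w_2\in\R^d$. With $a_\ell=\ip{w_\ell}{x}+b_\ell$, the network computes
\[
y^{(1)}=p+\sin a_1,\qquad y^{(2)}=y^{(1)}+\sin\big(a_2+y^{(1)}\big),
\]
and its loss is $\loss=\E\,(y^{(2)}-f^*)^2$.
\end{definition}

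\begin{definition}[Two-phase \method{}]
All parameters start at $0$. A step with output $y$ is a gradient step of size $\eta$ on $\frac12\E\,(y-f^*)^2$.
\begin{enumerate}[leftmargin=*]
\item \emph{Bias training} ($T_0$ steps): $y=p$.
\item \emph{Phase 1} ($T_1$ steps): draw $\ell\in\{1,2\}$ uniformly and independently, take $y=p+\sin a_\ell$, and update $(b_\ell,w_\ell)$. The bias $p$ may be updated too or kept fixed; our results cover both choices.
\item \emph{Phase 2} ($T_2$ steps): take $y=y^{(2)}$ and update $(b_2,w_2)$.
\end{enumerate}
\end{definition}

The factor $\frac12$ matches the gradients in the original proof, and removing it only doubles $\eta$. Two errors measure the progress of training:\footnote{The display in Theorem I.1 adds the bias once more inside the second sine, although $y^{(1)}$ already contains it. We count it once, as the definition of the network and the computation in the original proof do.}
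\[
e_\ell(x)=p+\sin a_\ell-(s+sx_1),\qquad
M_t=\max_x\big|y^{(2)}-y^{(1)}+\chi\big|\quad\text{after $t$ steps of Phase 2}.
\]
Here $e_\ell$ is the error of subnetwork $\ell$ on the linear part of $f^*$, and $M_t$ is the error of the second layer on the quadratic part.

\section{Simple-to-Complex Learning on Polynomial Data}\label{sec:main}

Theorem I.1 of \citet{panigrahi2025} asserts that for $\eta<1/\mathrm{poly}(d)$, with $\Theta(1/\eta)$ steps in each phase, the errors $|e_\ell|$ after Phase 1, the error $M_{T_2}$ and the final loss are all $O(\eta)$. We prove the following.

\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:main} and~\ref{thm:lower}]
Bias training and Phase 1 learn $s+sx_1$ to accuracy $\varepsilon^2$ in $O(\eta^{-1}\log(1/\varepsilon))$ steps. Phase 2 then learns $-x_1x_2$ to accuracy $\varepsilon$, with loss $O(\varepsilon^2)$, in $O(1/(\eta\varepsilon))$ steps. The count for Phase 2 is tight.
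\end{theorem}

Taking $\varepsilon=\eta$ gives all three $O(\eta)$ guarantees, and $\varepsilon=\sqrt\eta$ already gives the first and the third. For fixed $\varepsilon$, each phase takes $\Theta(1/\eta)$ steps, as printed. Table~\ref{tab:steps} shows that the printed accuracy and the printed step count cannot hold together.

\begin{table}[h]
\centering\small
\caption{Steps needed for the three guarantees. The last two rows count steps of Phase 2, and their lower bounds apply to any run that meets the first guarantee.}\label{tab:steps}
\begin{tabular}{lccc}
\toprule
Guarantee & Printed & Sufficient (Theorem~\ref{thm:main}) & Necessary (Theorem~\ref{thm:lower})\\
\midrule
$|e_1|,|e_2|=O(\eta)$ & $\Theta(1/\eta)$ & $O(\eta^{-1}\log(1/\eta))$ & --\\
$M_{T_2}=O(\eta)$ & $\Theta(1/\eta)$ & $O(\eta^{-2})$ & $\Omega(\eta^{-2})$\\
$\loss=O(\eta)$ & $\Theta(1/\eta)$ & $O(\eta^{-3/2})$ & $\Omega(\eta^{-3/2})$\\
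\bottomrule
\end{tabular}
\end{table}

{\bf Why the step count changes.} The labels $-\chi=\pm1$ lie at the extrema of the sine. If the second pre-activation misses its target by $u$, the squared error is about $(1-\cos u)^2\approx u^4/4$, so the gradient is cubic in $u$. The original proof takes the updates to stay of size $\Omega(\eta)$ until the weights are within $O(\eta)$ of their limit, and this is the step that fails.

{\bf Why both layers are needed.} The values of $f^*$ at $(x_1,x_2)=(1,-1)$ and $(-1,-1)$ differ by $2+\sqrt3$, while two values of $p+\sin a_\ell$ differ by at most $2$. The two squared errors thus sum to at least $3/2$, and every one-layer subnetwork has loss at least $3/8$. This recovers Theorem I.2 of \citet{panigrahi2025}.

\section{Loss Stability at Stage Transitions}\label{sec:stability}

Now let $F$ be any network with $L$ layers, and let $F_{-\ell}$ be $F$ with layer $\ell$ skipped. Put $\Psi_\ell(x)=\norm{F_{-\ell}(x)-F(x)}$. For a loss $\loss(z,y)$ of an output $z$ and a label $y$, the objectives before and after the last stage transition are
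\[
\loss_1(F)=\frac1L\sum_{\ell=1}^L\E\,\loss(F_{-\ell}(x),y),\qquad \loss_2(F)=\E\,\loss(F(x),y),
\]
where $\E$ now averages over the data distribution. We take all outputs to be nonzero and both objectives to be finite.

\begin{assumption}\label{ass:lip}
For every label $y$, all nonzero $z,z'$ and all $\lambda>0$,
\[
\loss(\lambda z,y)=\loss(z,y),\qquad \loss(z',y)-\loss(z,y)\le\mu\,\norm{z'-z}/\norm z .
\]
\end{assumption}

The inequality is Assumption 5.1 of \citet{panigrahi2025}. They state the scale invariance just before it, as a consequence of the final layer normalization.

\begin{theorem}[{\citealp[Theorems 5.3 and H.1]{panigrahi2025}}]\label{thm:gap}
Under Assumption~\ref{ass:lip},
\[
|\loss_2(F)-\loss_1(F)|\le\frac{\mu}{L}\,\E\,\frac{\sum_{\ell=1}^L\Psi_\ell(x)}{\norm{F(x)}} .
\]
\end{theorem}

The original argument bounds $\loss_1-\loss_2$. The opposite sign follows by exchanging the norms of the two outputs. Appendix~\ref{app:gap} gives the proof, and shows that it fails without scale invariance.

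\section{Related Works}

{\bf Progressive subnetworks.} The model, the limits of the two phases, and the idea of absorbing the first layer's output into the second layer's weights all come from \citet{panigrahi2025}. Learning Boolean polynomials in order of degree is studied more generally by \citet{abbe2022}. \citet{barak2022} use sinusoidal neurons to represent parities.

{\bf Learning a single neuron.} Correlating the gradient with the direction to the target is a standard method for monotone activations \citep{yehudai2020,frei2020}. \citet{wu2022} extends it to some non-monotone ones. For Gaussian inputs he also uses the fact that training from zero stays on a line, which is the analogue of (K1). These works do not treat the present problem, where the input is discrete and the activation has zero slope at every target value. Our contribution is to see that the method still applies, because of the radius bound in (K2).

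{\bf Degenerate minima.} Gradient descent with a fixed step is known to slow to a polynomial rate at flat minima. See \citet{xu2023} for an example with neurons, and \citet{davis2024,davis2026} for fourth-order growth. The one-step distance estimate below, and the passage to reciprocals to solve a quadratic recursion, are standard in optimization.

\section{Limitations, Conclusion and Future Work}

The stagewise learning theorem reduces to two scalar recursions, one for each phase, and the second of them gives the true rate. As in the original, we use population gradients, zero initialization and a frozen first layer in Phase 2. Our lower bound concerns Phase 2 only, and we have not optimized the constants. We do not revisit the estimates of \citet{panigrahi2025} for randomly initialized networks. It would be interesting to know whether adaptive steps, such as those of \citet{davis2024}, remove the slowdown in Phase 2.

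\appendix

\section{Stagewise Learning on Boolean Data: Theory}

\paragraph{Reduction to two coordinates:}
While the weights $w_{\ell,j}$ with $j\ge3$ all vanish, their partial derivatives have the form $\E[x_j\psi(x_1,x_2)]=0$. So they stay at zero, and we may take $d=2$. The coordinates of $\phi=(1,x_1,x_2)$ are orthonormal under $\E$. Hence for every $\theta\in\R^3$ and every function $\psi$ of $x$,
\begin{equation}\label{eq:ortho}
\E\ip{\theta}{\phi}^2=\norm\theta^2,\qquad
|\ip{\theta}{\phi}|\le\sqrt3\,\norm\theta,\qquad
\norm{\E[\psi\phi]}^2\le\E\,\psi^2 .
\end{equation}

\paragraph{Target of Phase 1:}
Let $\xi\in\R^7$ list all the parameters. Let $\xi^*$ be the point with $p=s$, $b_1=b_2=0$ and $w_1=w_2=(\pi/3,0)$. Since $\sin(\pi x_1/3)=sx_1$,
\begin{equation}\label{eq:e}
\norm{\xi-\xi^*}_\infty\le\delta\quad\Longrightarrow\quad |e_\ell(x)|\le4\delta\ \text{ for all }\ell,x .
\end{equation}

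\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $\eta,\varepsilon\in(0,\frac12]$, and let
\[
T_1\ge\frac{C}{\eta}\log\frac1\varepsilon,\qquad T_0\ge11\,T_1,\qquad T_2\ge\frac{C}{\eta\varepsilon}.
\]
With probability at least $1-2\exp(-T_1/8)$ over the layers drawn in Phase 1:
\begin{enumerate}[label=(\alph*)]
\item after Phase 1, $\big|p+\sin(\ip{w_\ell}{x}+b_\ell)-\frac{\sqrt3}2-\frac{\sqrt3}2x_1\big|\le\varepsilon^2$ for both $\ell$ and all $x$;
\item after Phase 2, $|y^{(2)}-y^{(1)}+x_1x_2|\le\varepsilon$ for all $x$, and $\loss\le4\varepsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one} below, with the stated probability Phase 1 ends with $\norm{\xi-\xi^*}_\infty\le\delta$, where $\delta=3\varepsilon^{C/16}$. Let $\delta_0$ and $C_0$ be the constants of Lemma~\ref{lem:two}. Since $\varepsilon\le\frac12$, a large absolute constant $C$ ensures that
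\[
\delta\le\delta_0,\qquad 4\delta\le\varepsilon^2,\qquad C_0\big(\sqrt\delta+\varepsilon/C\big)\le\varepsilon .
\]
Then \eqref{eq:e} gives (a), and Lemma~\ref{lem:two} gives $M_{T_2}\le\varepsilon$. Finally, $|y^{(2)}-f^*|\le|e_1|+M_{T_2}\le2\varepsilon$.
\end{proof}

\subsection{Analysis of the two phases}

Throughout this subsection $0<\eta\le\frac12$.

\begin{lemma}[Bias training and Phase 1]\label{lem:one}
If $T_0\ge11\,T_1$, then with probability at least $1-2\exp(-T_1/8)$, Phase 1 ends with $\norm{\xi-\xi^*}_\infty\le3\exp(-\eta T_1/16)$.
\end{lemma}

\begin{lemma}[Phase 2]\label{lem:two}
There are absolute constants $\delta_0,C_0>0$ such that, if Phase 2 starts with $\norm{\xi-\xi^*}_\infty\le\delta\le\delta_0$, then $M_t\le C_0\big(\sqrt\delta+\frac1{\eta t}\big)$ for all $t\ge1$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:one}}

Bias training is the recursion $p\leftarrow p-\eta(p-s)$, so it ends with $|p-s|\le\exp(-\eta T_0)$. In Phase 1, write $r=p+\sin a_\ell-f^*$ for the residual of the sampled subnetwork. The gradient is $\E\,r$ in $p$, and $\E[r\cos(a_\ell)\,\phi]$ in $(b_\ell,w_\ell)$. We compare the true run with a \emph{reference run}, which draws the same layers but starts Phase 1 from $p=s$.

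\paragraph{The reference run stays on a line:}
Suppose $p=s$, $b_\ell=0$ and $w_\ell=(\omega,0)$ with $0\le\omega\le\pi/3$, as holds initially. Then $\cos a_\ell=\cos\omega$ is constant, and $r=(\sin\omega-s)x_1+\chi$. This residual is orthogonal to $1$ and $x_2$, so only $\omega$ moves:
\[
\omega\leftarrow\omega+\eta\,(s-\sin\omega)\cos\omega .
\]
The cosine lies in $[\frac12,1]$ on $[0,\pi/3]$. By the mean value theorem, the step therefore multiplies $\pi/3-\omega$ by a factor in $[1-\eta,\,1-\eta/4]$. In particular, the supposition persists.

A $\mathrm{Binomial}(T_1,\frac12)$ variable is below $T_1/4$ with probability at most $\exp(-T_1/8)$ \citep{hoeffding1963}. So with the stated probability both layers are drawn at least $T_1/4$ times, and the reference run ends within $\frac\pi3\exp(-\eta T_1/16)$ of $\xi^*$ in $\norm\cdot_\infty$.

\paragraph{The true run stays close to it:}
If the two runs are at distance $\Delta$ in $\norm\cdot_\infty$, their values of $a_\ell$ differ by at most $3\Delta$, and their residuals by at most $4\Delta$. The reference residual has absolute value at most $2$. Each gradient coordinate thus differs by at most $4\Delta+2\cdot3\Delta=10\Delta$, and one step multiplies $\Delta$ by at most $1+10\eta$. At the end of the phase,
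\[
\Delta\le\exp(10\eta T_1-\eta T_0)\le\exp(-\eta T_1).
\]
Adding the two distances proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:two}}

\paragraph{Centering at the solution:}
The function $e=e_1$ is fixed during Phase 2. Define
\[
\theta=(b_2+s,\ w_{2,1}+s,\ w_{2,2})-\tfrac\pi2(1,1,1),\qquad v=\ip\theta\phi,\qquad u=v+e .
\]
The second pre-activation is $a_2+y^{(1)}=\frac\pi2(1+x_1+x_2)+u$. At each of the four inputs, the angle $\frac\pi2(1+x_1+x_2)$ has sine $-\chi$ and cosine $0$. The pre-activation therefore has sine $-\chi\cos u$ and cosine $\chi\sin u$, and $y^{(2)}-f^*=e+\chi(1-\cos u)$. Writing $h(u)=(1-\cos u)\sin u$, we get
\begin{equation}\label{eq:dyn}
M_t=\max_x\,(1-\cos u),\qquad
\theta\leftarrow\theta-\eta G,\qquad
G=\E\big[(h(u)+\chi e\sin u)\,\phi\big].
\end{equation}
These identities hold wherever Phase 2 starts.

\paragraph{The initial radius:}
On $[-3.1,3.1]\subset(-\pi,\pi)$, the function $h(v)/v^3$ extends continuously to $0$ and is positive. Also $|h(v)|\le2|v|$. So there is an absolute constant $c\in(0,\frac14]$ such that
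\begin{equation}\label{eq:h}
v\,h(v)\ge c\,v^4\quad\text{and}\quad h(v)^2\le2\,v\,h(v)\qquad\text{for }|v|\le3.1 .
\end{equation}
Set $\delta_0=c/49$, and let $q_t=\norm\theta^2$ after $t$ steps. At $\xi^*$ we have $\theta=(s-\frac\pi2,\,s-\frac\pi6,\,-\frac\pi2)$, whose squared norm is less than $0.705^2+0.343^2+1.571^2<1.76^2$. Hence $q_0\le(1.76+\sqrt3\,\delta)^2\le3.2$. This is observation (K2): by \eqref{eq:ortho},
\[
\norm\theta^2\le3.2\quad\Longrightarrow\quad |v|\le\sqrt{9.6}<3.1\ \text{ at every input.}
\]

\paragraph{One step:}
Suppose $q_t\le3.2$, and let $g=\E[h(v)\phi]$ be the value that $G$ would take if $e=0$. By \eqref{eq:ortho} and \eqref{eq:h},
\[
\ip\theta g=\E[v\,h(v)]\ge c\,(\E v^2)^2=c\,q_t^2,\qquad \norm g^2\le\E\,h(v)^2\le2\ip\theta g .
\]
Since $\eta\le\frac12$, it follows that $\norm{\theta-\eta g}^2\le q_t-\eta\ip\theta g\le q_t-c\eta q_t^2$.

Next, $|h'(v)|=|\cos v-\cos2v|\le2$, and $|e|\le4\delta$ by \eqref{eq:e}. So \eqref{eq:ortho} gives $\norm{G-g}\le12\delta$. Using $\norm{\theta-\eta g}\le1.8$ and $\delta\le1/196$,
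\[
q_{t+1}\le\big(\norm{\theta-\eta g}+12\eta\delta\big)^2\le q_t-c\eta q_t^2+49\eta\delta .
\]

\paragraph{Solving the recursion:}
With $\gamma=7\sqrt{\delta/c}\le1$, the last inequality reads
\[
q_{t+1}-\gamma\le(q_t-\gamma)\big(1-c\eta(q_t+\gamma)\big),
\]
and the second factor lies in $[0,1]$. Thus $\rho_t=\max(q_t-\gamma,0)$ satisfies $\rho_{t+1}\le\rho_t(1-c\eta\rho_t)$. In particular $q_{t+1}\le\max(q_t,\gamma)\le3.2$, so the argument applies at every step. As long as $\rho_{t+1}>0$, we have $1/\rho_{t+1}\ge1/\rho_t+c\eta$. Hence $\rho_t\le1/(c\eta t)$, and
\[
M_t\le\max_x\frac{u^2}2\le\max_x\,(v^2+e^2)\le3q_t+16\delta^2\le21\sqrt{\delta/c}+\frac3{c\eta t}+16\delta^2 .
\]
This proves the lemma. \qed

\subsection{Necessity of the longer second phase}

\begin{theorem}\label{thm:lower}
Let $\eta\le1/28$. Suppose Phase 1 ends, for any $T_0,T_1$ and any draw of layers, with $|e_\ell(x)|\le\delta\le\frac14$ for both $\ell$ and all $x$. If $\gamma>0$, $\gamma\ge\delta$ and $M_t\le\gamma$, then
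\[
t\ge\frac{1/\gamma-2}{14\,\eta}.
\]
\end{theorem}

\begin{proof}
We first show that $M_0\ge\frac12$. When $x_1=-1$, we have $y^{(1)}=e_1$ and $\sin a_2=e_2-p$, so $|\sin(a_2+y^{(1)})+p|\le2\delta$. Choose $x_2$ so that $\chi p\le0$. Then $M_0\ge|\chi-p|-2\delta\ge\frac12$.

Now let $m_k=\max_x|\sin(u/2)|$ after $k$ steps. Then $M_k=2m_k^2\le2$ and $|\sin u|\le2m_k$. Suppose $M_k\ge\delta$. By \eqref{eq:dyn} and \eqref{eq:ortho}, $\norm G\le2m_k(M_k+\delta)\le4m_kM_k$, so one step changes each value of $u$ by at most $7\eta m_kM_k$. Therefore $m_{k+1}\ge m_k(1-\frac72\eta M_k)$, and $M_{k+1}\ge M_k(1-7\eta M_k)$. Since $7\eta M_k\le\frac12$, this gives $1/M_{k+1}\le1/M_k+14\eta$.

Summing up to the first time $k\le t$ at which $M_k\le\gamma$, we obtain $1/\gamma\le2+14\eta t$.
\end{proof}

To read off Table~\ref{tab:steps}, fix $d$, let $\eta\to0$, and suppose the first guarantee holds, so that $\delta=O(\eta)$. Taking $\gamma=\Theta(\eta)$ shows that $M_t=O(\eta)$ requires $t=\Omega(\eta^{-2})$. Each of the four patterns $(x_1,x_2)$ has probability $\frac14$, so $M_t\le2\sqrt{\loss}+\delta$. Taking $\gamma=\Theta(\sqrt\eta)$ then shows that $\loss=O(\eta)$ requires $t=\Omega(\eta^{-3/2})$.

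\section{Loss Stability: Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Fix a label and omit it from the notation. For nonzero $z$ and $z'$, exchange the norms by setting
\[
\tilde z=\frac{\norm{z'}}{\norm z}\,z,\qquad \tilde z'=\frac{\norm z}{\norm{z'}}\,z' .
\]
The inner product is unchanged, so $\norm{\tilde z-\tilde z'}=\norm{z-z'}$. (This is the classical identity behind inversion in a sphere.) By Assumption~\ref{ass:lip},
\[
\loss(z)-\loss(z')=\loss(\tilde z)-\loss(\tilde z')\le\mu\,\frac{\norm{\tilde z-\tilde z'}}{\norm{\tilde z'}}=\mu\,\frac{\norm{z-z'}}{\norm z}.
\]
The assumption gives the same bound for $\loss(z')-\loss(z)$ directly. Take $z=F(x)$ and $z'=F_{-\ell}(x)$, and average over $\ell$ and the data. \qed

\paragraph{Discussion:}
Scale invariance cannot be omitted. The loss $\log(1+\norm z)$ satisfies the inequality in Assumption~\ref{ass:lip} with $\mu=1$. Take a unit input, and let each layer be $z\mapsto z+Kz$ with $K>0$. The right side in Theorem~\ref{thm:gap} is then $K/(1+K)<1$, while the left side tends to infinity with $K$.

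\end{document}
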